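# Optimal Exponents of KL Divergence Estimation for Continuous Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kullback–Leibler (KL) divergence $D(p\|q)$ is to be estimated to accuracy $\epsilon$ from $n$ i.i.d. observations of an unknown $p$, where $q$ is a known continuous distribution on the line. In work on outlying sequence detection, Bu, Zou, Liang and Veeravalli gave the lower bound $K_1^2\epsilon^2/(32K_2^2)$ for the error exponent of a data-dependent partition estimator when $K_1\le dp/dq\le K_2$. We determine how far this can be improved. For equivalent $p$ and $q$ with finite divergence, we find the exact exponent of the estimator and show that no consistent estimator has a larger one. Under the ratio bounds, the best worst-case exponent of any estimator is asymptotic to $\epsilon^2/(2V)$ as $\epsilon\to0$. The constant $V$ is explicit and at most $\frac14(\log K_2+\frac32)^2$. If the ratio is also $s$-Hölder in the quantile scale of $q$, with $0<s\le1$, the minimax error probability is $\exp\{-\Theta(n\epsilon^2\min(1,n\epsilon^{1/(2s)}))\}$, up to constant factors, for all $n$ and all small $\epsilon$. On this class, for $\epsilon\to0$ and $n\epsilon^2\to\infty$, the sharp constant in the exponent is attainable if and only if $n\epsilon^{1/(2s)}\to\infty$.

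## 1 Introduction

We consider estimation of the KL divergence $D(p\|q)$ from $n$ independent and identically distributed (i.i.d.) observations of an unknown distribution $p$. The reference distribution $q$ is known and *continuous*. The aim is to minimize the probability that the estimate is wrong by more than $\epsilon$.

This probability controls tests that rank data sequences by their estimated divergence from a typical distribution. Bu, Zou, Liang and Veeravalli [1] built such a test from the data-dependent partition estimator of [2]. Their analysis rests on [1, Theorem 2], which states that the estimator has error exponent at least
$$\frac1{32}\frac{K_1^2}{K_2^2}\,\epsilon^2\qquad\text{when}\qquad 0<K_1\le \frac{dp}{dq}\le K_2. \tag{1}$$
In [1, Remark 1], this is identified with an error of order $n^{-1/2}$. Two questions arise. What is the best exponent, and how many observations are needed before it takes effect?

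Exact exponents have been studied for goodness of fit, where $p=q$ [3, 4], and for empirical entropies on finite alphabets [5]. For smooth densities, Singh and Póczos [6] proved exponential concentration of a kernel estimator. In one dimension with smoothness $s$, their bias bound requires $n\gtrsim\epsilon^{-(1+s)/s}$. Deviation inequalities for smoothed plug-in and neural estimators appear in [7].

At a fixed confidence level, the optimal accuracy for smooth integral functionals is $n^{-1/2}+n^{-4s/(4s+1)}$ [8, 9, 10]. Risk bounds for two-sample KL estimation are given in [11, 12]. To our knowledge, neither the optimal exponent under (1) nor the optimal dependence on the confidence level has been determined.

We first compute the exact exponent of the estimator used in [1], for equivalent $p$ and $q$ with finite divergence, and prove a matching bound for all consistent estimators. We then find the largest constant that any estimator can put in (1) as $\epsilon\to0$. For $K_1\le1/2$ and large $K_2$, it is about $2/\log^2K_2$.

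Our main result concerns finite samples and bounded $s$-Hölder density ratios. We find the order of the logarithm of the minimax error probability for all $n$ and all small $\epsilon$. We also give a necessary and sufficient sample size for the sharp constant. The estimator in [1] is not used for this part; we construct a different one.

Several ingredients are borrowed. The change of measure arguments follow Bahadur [13]; see also [14]. Maximal variances of log-likelihood ratios appear for finite alphabets in [15], and a $\log^2K_2$ variance term appears in [16]. Random sign perturbations are used as in [8], and exponents quadratic in $n$ are known in uniformity testing [17, 18]. Our estimator combines Haar expansions [9], level-dependent truncation of third-order terms [10], and truncated means [19].

Section 2 sets up the problem. Section 3 treats the data-dependent partition estimator, and Section 4 gives the finite-sample results. Section 5 compares constants. The proofs are in the appendix.

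## 2 Problem Model

Logarithms are natural. The observations $Y_1,\dots,Y_n$ are i.i.d. from $p\ll q$, where $q$ has no atoms. Write
$$f=\frac{dp}{dq},\qquad D=D(p\|q)=\int f\log f\,dq .$$
After applying the distribution function of $q$ to the data, we may assume that $q$ is uniform on $[0,1]$. We identify $p$ with $f$.

For $0<K_1<1<K_2$, $0<s\le1$ and $L>0$, let
$$\mathcal P=\{p:K_1\le f\le K_2\},\qquad \mathcal P_s=\{p\in\mathcal P:|f(x)-f(y)|\le L|x-y|^s\ \text{for all }x,y\}.$$

An estimator $\tilde D_n$ is a possibly randomized function of the observations. The *error exponent* of a sequence of estimators is
$$\alpha(\tilde D,p,\epsilon)=\liminf_{n\to\infty}-\frac1n\log\mathbb P_p\{|\tilde D_n-D|>\epsilon\}. \tag{2}$$
The sequence is *consistent* if, under every $r$ with $dr/dq$ bounded, it converges in probability to $D(r\|q)$. The *minimax error probability* on $\mathcal P_s$ is
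$$e_n(\epsilon)=\inf_{\tilde D_n}\ \sup_{p\in\mathcal P_s}\mathbb P_p\{|\tilde D_n-D|>\epsilon\}.$$
Here the estimator may depend on $\epsilon$ and on the class.

Unless stated otherwise, $c,C,C_0,\dots$ are positive constants depending only on $(s,L,K_1,K_2)$. A subscript such as $\delta$ indicates a further dependence.

## 3 Data-dependent partition estimator

We recall the estimator, give its exact exponent, and then take the worst case over $\mathcal P$.

### 3.1 Estimator and exact exponent

Fix an integer $\ell_n$ and let $T_n=\lfloor n/\ell_n\rfloor$. Cut the line at the order statistics of ranks $\ell_n,2\ell_n,\dots,(T_n-1)\ell_n$, and close each cell on the right. Let $w_t$ be the fraction of observations in the $t$-th cell $I_t$. The estimator of [1, 2] is
$$\hat D_n=\sum_{t=1}^{T_n}w_t\log\frac{w_t}{q(I_t)}.$$
As in [1], we assume that $\ell_n\to\infty$ and $T_n\to\infty$.

For $\lambda<1$ and $x>0$, define
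$$\Lambda(\lambda)=(1-\lambda)\log\int f^{1/(1-\lambda)}dq,\qquad \Lambda^*(x)=\sup_{\lambda<1}\{\lambda x-\Lambda(\lambda)\}.$$
Thus $\Lambda(\lambda)/\lambda$ is the Rényi divergence of order $1/(1-\lambda)$. Put $\Lambda^*(x)=\infty$ for $x\le0$, and let
$$E(p,\epsilon)=\min\{\Lambda^*(D+\epsilon),\Lambda^*(D-\epsilon)\}.$$

**Theorem 1.** *Suppose that $f>0$ $q$-almost everywhere and $D<\infty$. Let $\epsilon>0$.*

*(a) The estimator $\hat D_n$ is consistent. For it, the limit in (2) exists and equals $E(p,\epsilon)$.*

*(b) Every consistent sequence of estimators has exponent at most $E(p,\epsilon)$, even with $\limsup$ in (2).*

*(c) We have $E(p,\epsilon)\le\epsilon$. Moreover, $E(p,\epsilon)>0$ if and only if $\int f^{1+t}dq<\infty$ for some $t>0$.*

*Proof.* See Appendix A.

### 3.2 Best constant under a bounded density ratio

Define
$$V(K_1,K_2)=\max_{K_1\le a<1<b\le K_2}\ \frac{ab(1-a)(b-1)}{(b-a)^2}\log^2\frac ba, \tag{3}$$
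and let $V(0,K_2)=\sup_{0<K_1<1}V(K_1,K_2)$. The next theorem removes $K_1$ from (1) and identifies the best constant.

**Theorem 2.** *(a) If $0<f\le K_2$, then for every $\epsilon>0$,*
$$E(p,\epsilon)\ge\frac{\epsilon^2}{2(V(0,K_2)+\epsilon)},\qquad\text{where}\qquad V(0,K_2)\le\frac14\Big(\log K_2+\frac32\Big)^2 .$$

*(b) Fix $K_1$ and $K_2$. As $\epsilon\to0$, both*
$$\inf_{p\in\mathcal P}E(p,\epsilon)\qquad\text{and}\qquad\sup_{\tilde D}\inf_{p\in\mathcal P}\alpha(\tilde D,p,\epsilon)$$
*equal $(1+o(1))\,\epsilon^2/(2V(K_1,K_2))$. The supremum is over all sequences of estimators, including inconsistent ones that depend on $\epsilon,K_1,K_2$.*

*Proof.* See Appendix B.

**Remark 1.** Since $V(0,K_2)\le K_2^2$, part (a) gives an independent proof of (1) for $\epsilon\le15(K_2/K_1)^2$. Some restriction on $\epsilon$, absent from [1], is necessary. By Theorem 1(c), (1) fails for $\epsilon>32(K_2/K_1)^2$.

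## 4 Multiresolution estimator

In Section 3, $p$ is fixed as $n$ grows. The convergence cannot be uniform on $\mathcal P$, because $f$ may oscillate on scales that the sample does not resolve. We therefore turn to $\mathcal P_s$ and set
$$n_\epsilon=\epsilon^{-1/(2s)},\qquad u=n\epsilon^2\min\{1,n/n_\epsilon\}.$$

### 4.1 Construction

The estimator is a coarse histogram estimate plus a correction for the finer scales. Fix $0<\delta\le1/12$. Let $\nu=\delta n$, let $m$ be the largest power of two with $m\le\delta^2n\epsilon$, and let $k$ be the smallest power of two with $k^{-2s}\le\delta\epsilon$. For $j$ a power of two, a *$j$-cell* is a dyadic interval of length $1/j$.

From the first $n_0=\lceil(1-6\delta)n\rceil$ observations, form the histogram density $\hat f$ on the $m$-cells. Let $\bar f$ be $\hat f$ clipped to $[K_1,K_2]$.

From the remaining observations, take three disjoint subsamples with independent Poisson$(\nu)$ sizes. If there are too few observations, output $0$. Denote the counting measures of the subsamples by $N_1,N_2,N_3$.

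For each power of two $j$ with $m\le j<k$, let $\rho(j)$ be the largest power of two not exceeding $\min\{j,\nu\sqrt{k/j}\}$. For a $j$-cell $I$ with halves $I^-$ and $I^+$, let $R=R(I)$ be the $\rho(j)$-cell containing $I$. Put
$$U_I=\frac{j^2}{\nu^2}\prod_{i=1}^2\big(N_i(I^-)-N_i(I^+)\big),\qquad W_R=\frac{2\bar f(R)-N_3(R)/(\nu|R|)}{2\bar f(R)^2}.$$
Since $\rho(j)\ge m$, the function $\bar f$ is constant on $R$. For each $m$-cell $J$, define
$$X_J=\sum_{m\le j<k}\frac mj\sum_{j\text{-cells }I\subset J}W_{R(I)}U_I .$$
The sum is empty if $m\ge k$. The estimator is
$$D_n^\circ=\int\hat f\log\hat f+\frac1m\sum_J[X_J]_{v/(\delta\epsilon)}, \tag{4}$$
where $[\,\cdot\,]_B$ denotes clipping to $[-B,B]$ and
$$v=C_1\Big(\frac{mk}{\nu^2}+\frac{m^{1-2s}}{\nu}+m^{-4s}\Big).$$
The constant $C_1$ is fixed in Appendix C.

The choice $m\approx\delta^2n\epsilon$ serves two purposes. There are few enough cells that the sampling bias of the first term of (4) is well below $\epsilon$. There are also enough independent corrections that a second moment bound, after clipping, gives the optimal tail.

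### 4.2 Performance and converse

The following theorem covers all sample sizes.

**Theorem 3.** *There are $c,C,\epsilon_0>0$, depending only on $(s,L,K_1,K_2)$, such that for all $n\ge1$ and $0<\epsilon\le\epsilon_0$,*
$$c\,e^{-Cu}\le e_n(\epsilon)\le C\,e^{-cu},\qquad u=\min\{n\epsilon^2,\ n^2\epsilon^{2+1/(2s)}\}.$$

*Proof.* See Appendices C and D.

Let $V_s=\sup_{p\in\mathcal P_s}\operatorname{Var}_p(\log f)$. By Lemma 1 below and smoothing, $V_s$ increases to $V(K_1,K_2)$ as $L\to\infty$. The next theorem says exactly when the constant $1/(2V_s)$ can be attained.

**Theorem 4.** *Fix $(s,L,K_1,K_2)$, and let $\epsilon_n\to0$ with $n\epsilon_n^2\to\infty$. Then*
$$\limsup_{n\to\infty}\frac{-\log e_n(\epsilon_n)}{n\epsilon_n^2}\le\frac1{2V_s}.$$
*The ratio converges to $1/(2V_s)$ if and only if $n\epsilon_n^{1/(2s)}\to\infty$.*

*Proof.* See Appendices C and D.

**Remark 2.** By Theorem 3, for $C\le t\le cn$ the best accuracy on $\mathcal P_s$ at confidence $1-e^{-t}$ has order
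$$\sqrt{t/n}+\big(\sqrt t/n\big)^{4s/(4s+1)}.$$
For $s<1/4$, the standard bound for a median of about $t$ rate-optimal estimates is $(t/n)^{4s/(4s+1)}$. This is of larger order whenever $1\ll t\ll n$.

**Remark 3.** If $s<1/4$, every sequence of estimators has a fixed $p\in\mathcal P_s$ at which its error is not $\mathcal O_p(n^{-1/2})$. This is proved at the end of Appendix D. Hence the equivalence in [1, Remark 1] does not hold. The threshold $1/4$ is the classical one [8].

## 5 Numerical results and Discussion

Logarithmic differentiation, together with $\log(b/a)\le(b-a)/a$, shows that the function in (3) increases in $b$, and decreases in $a$ for $a\ge1/2$. Thus
$$V(\tfrac12,K_2)=\frac{K_2(K_2-1)}{(2K_2-1)^2}\log^2(2K_2).$$
With Theorem 2(a), this gives $1/(2V)\sim2/\log^2K_2$ as $K_2\to\infty$, for every $K_1\le1/2$. The table compares the coefficients of $\epsilon^2$ for $K_1=1/2$.

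| $K_2$ | Coefficient in (1) | Best coefficient as $\epsilon\to0$ |
|---|---|---|
| 2 | $2.0\times10^{-3}$ | $1.17$ |
| 10 | $7.8\times10^{-5}$ | $0.223$ |
| 100 | $7.8\times10^{-7}$ | $0.0712$ |

The experiments in [1] use $q=\mathcal N(0,1)$ and $p=\mathcal N(0,\sigma^2)$, which violate the ratio condition. Theorem 1 covers these pairs and gives a positive exponent, since $\int f^{1+t}dq<\infty$ for small $t>0$. For a Gaussian shift, $\Lambda(\lambda)=\lambda D/(1-\lambda)$, and the optimal exponent is $(\sqrt{D+\epsilon}-\sqrt D)^2$.

When $n=O(n_\epsilon)$, Theorem 3 determines the exponent only up to a constant factor. We leave the exact constant in that range open.

# Appendix

## A Proof of Theorem 1

**A variational inequality.** Let $r$ have finite divergence from both $p$ and $q$. For $\lambda<1$, Jensen's inequality gives
$$\lambda D(r\|q)-D(r\|p)=\mathbb E_r\log f-(1-\lambda)D(r\|q)\le\Lambda(\lambda). \tag{5}$$
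Taking $r=p$ gives $\Lambda(\lambda)\ge\lambda D$. The supremum defining $\Lambda^*(x)$ can therefore be restricted to $0\le\lambda<1$ when $x\ge D$, and to $\lambda\le0$ when $x\le D$. It also follows that $\Lambda^*(D+\epsilon)\le\epsilon$.

If $\int f^{1+t}dq<\infty$ for some $t>0$, then $\Lambda$ is differentiable at $0$, with $\Lambda(0)=0$ and $\Lambda'(0)=D$. Hence $\Lambda^*(x)>0$ for $x\ne D$. Otherwise $\Lambda=\infty$ on $(0,1)$, and $\Lambda^*(D+\epsilon)=0$. This proves (c).

**Upper tail.** Write $T=T_n$, $n_t=nw_t$ and $Z_n=\sum_tw_t\log(w_t/p(I_t))$. The vector $(p(I_t))_t$ is Dirichlet with parameters $(n_1,\dots,n_{T-1},n_T+1)$. For $0\le\tau<1$, its moment formula and $\Gamma(y+1)=y\Gamma(y)$ give
$$\mathbb Ee^{\tau nZ_n}=\frac{\Gamma(n)}{\Gamma((1-\tau)n)}\prod_tw_t^{\tau n_t}\frac{\Gamma((1-\tau)n_t)}{\Gamma(n_t)}.$$
The function $\zeta(y)=\log y-\Gamma'(y)/\Gamma(y)$ satisfies $0<\zeta(y)<1/y$. The logarithmic derivative of the last display is
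$$\sum_tn_t\zeta((1-\tau)n_t)-n\zeta((1-\tau)n)\le\frac T{1-\tau}.$$
Hence $\mathbb Ee^{\tau nZ_n}\le(1-\tau)^{-T}$.

Now apply (5) to the vectors $(w_t)$, $(p(I_t))$ and $(q(I_t))$. For $\gamma\ge1$, Jensen's inequality gives $\sum_tp(I_t)^\gamma q(I_t)^{1-\gamma}\le\int f^\gamma dq$. Thus $\lambda\hat D_n-\Lambda(\lambda)\le Z_n$ for $0\le\lambda<1$. For $x>D$,
$$\mathbb P\{\hat D_n\ge x\}\le\mathbb P\{Z_n\ge\Lambda^*(x)\}\le(1-\tau)^{-T}e^{-\tau n\Lambda^*(x)}.$$
Since $T=o(n)$, letting $n\to\infty$ and then $\tau\to1$ shows that this tail has exponent at least $\Lambda^*(x)$.

**Lower tail.** The event $\{\hat D_n<x\}$ is empty for $x\le0$, so let $0<x<D$. Let $\hat r$ have density $w_t/q(I_t)$ on $I_t$. Then $D(\hat r\|q)=\hat D_n$. The distribution function of $\hat r$ agrees with the empirical one at the cut points, so the two differ by at most $2/T$.

Fix $\eta>0$. For large $n$, the event $\hat D_n\le x$ forces the empirical measure into the closed $\eta$-neighborhood $\mathcal K_\eta$, in the Lévy metric, of the weakly compact set $\mathcal K=\{r:D(r\|q)\le x\}$. By Sanov's theorem [20], this event has exponent at least $\inf_{\mathcal K_\eta}D(\cdot\|p)$.

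By compactness and lower semicontinuity, the infimum tends to $\inf_{\mathcal K}D(\cdot\|p)$ as $\eta\to0$. By (5) with $\lambda\le0$, the limit is at least $\Lambda^*(x)$.

So $\alpha(\hat D,p,\epsilon)\ge E(p,\epsilon)$. Nothing so far used $f>0$. In particular the exponent is positive for every bounded $f$, and $\hat D_n$ is consistent.

**Converse.** Let $\mathcal B$ be the convex set of distributions $r$ for which $dr/dq$ is bounded and $\log f$ is $r$-essentially bounded. For $x>0$, put
$$M(x)=\sup\{\mathbb E_r\log f:\ r\in\mathcal B,\ D(r\|q)\le x\}.$$
Since $f>0$, conditioning $q$ on $\{|\log f|\le i\}$ gives an admissible $r$ for large $i$. The function $M$ is nondecreasing and concave, and $M(x)\le x$.

Let $\beta\ge0$ be a supergradient of $M$ at $x$. For $\beta'>\beta$ and $r\in\mathcal B$,
$$\mathbb E_r\log f-\beta'D(r\|q)\le M(x)-\beta x.$$
Take $dr/dq$ proportional to $f^{1/\beta'}\mathbf 1\{|\log f|\le i\}$ and let $i\to\infty$. This yields $\Lambda(1-\beta')\le M(x)-\beta x$. Letting $\beta'\downarrow\beta$ gives $\Lambda^*(x)\ge x-M(x)$.

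Choose $r_0\in\mathcal B$ with $D(r_0\|q)\le x$ and $\mathbb E_{r_0}\log f\ge M(x)-\eta$. Put $\kappa=e^{D(r_0\|q)-x}\le 1$. By Lyapunov's theorem, the range of a finite nonatomic vector measure is convex. So there is a set $A$ that carries the fraction $\kappa$ of each of the $r_0$-integrals of $1$, $\log f$ and $\log(dr_0/dq)$. Then $r=r_0(\cdot\mid A)$ belongs to $\mathcal B$ and satisfies
$$D(r\|q)=x,\qquad D(r\|p)=x-\mathbb E_{r_0}\log f\le\Lambda^*(x)+\eta .$$
By (5), also $\Lambda^*(x)\le D(r\|p)<\infty$. Being convex and finite, $\Lambda^*$ is continuous on $(0,\infty)$.

Suppose that $|x-D|>\epsilon$ and that $\tilde D_n$ is consistent. The event $A_n=\{|\tilde D_n-D|>\epsilon\}$ has $\mathbb P_r(A_n)\to1$. By data processing,
$$nD(r\|p)\ge\mathbb P_r(A_n)\log\frac1{\mathbb P_p(A_n)}-\log2 .$$
Thus $\limsup-\frac1n\log\mathbb P_p(A_n)\le\Lambda^*(x)+\eta$. Let $\eta\to0$. Then let $x\downarrow D+\epsilon$ or, if $D>\epsilon$, let $x\uparrow D-\epsilon$. This proves (b) and completes (a). ∎

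## B Proof of Theorem 2

We first identify (3) as a maximal variance.

**Lemma 1.** *If $\log K_1\le X\le\log K_2$ and $\mathbb Ee^{-X}=1$, then $\operatorname{Var}X\le V(K_1,K_2)$. If only $X\le\log K_2$ and $\mathbb Ee^{-X}\le1$, then $\operatorname{Var}X\le V(0,K_2)$. Moreover, $\max_{p\in\mathcal P}\operatorname{Var}_p(\log f)=V(K_1,K_2)$.*

*Proof.* Write $[A,B]=[\log K_1,\log K_2]$, and let $X$ have mean $\mu$ and variance $\sigma^2>0$. For $t>0$, let $X_t$ be the variable with values $\mu-\sigma/t$ and $\mu+\sigma t$ and with the same mean and variance. It lies in $[A,B]$ when
$$\frac\sigma{\mu-A}\le t\le\frac{B-\mu}\sigma.$$
This range is nonempty because $\mathbb E(X-A)(B-X)\ge0$.

At the left end of the range, $X_t$ takes the values $A$ and some $y$. Let $Q$ be the quadratic that matches $e^{-x}$ at $A$ and is tangent to it at $y$. The third derivative of $e^{-x}$ is negative, so $e^{-x}\le Q(x)$ on $[A,B]$. Hence
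$$1\le\mathbb EQ(X)=\mathbb EQ(X_t)=\mathbb Ee^{-X_t}.$$
At the right end, the same argument with $B$ gives $\mathbb Ee^{-X_t}\le1$. So $\mathbb Ee^{-X_t}=1$ for some $t$ in the range.

Call the values of this variable $\log a$ and $\log b$, so that $a<1<b$. The larger value has probability
$$\theta=\frac{b(1-a)}{b-a}. \tag{6}$$
Then $\sigma^2=\theta(1-\theta)\log^2(b/a)$, which is the expression in (3). A density with the two values $a$ and $b$ attains this variance. The maximum in (3) exists because the expression tends to $0$ as $a\to1$ or $b\to1$.

For the second assertion, replace $X$ by $\max\{X,-i\}$ and shift it downward until $\mathbb Ee^{-X}=1$. Apply the first assertion and let $i\to\infty$. ∎

We also use the following standard bound.

**Lemma 2.** *Suppose that $\log(d\mathbb Q/d\mathbb P)$ has mean at most $\mu$ and variance at most $\sigma^2$ under $\mathbb Q$. If $\mathbb Q(A)\ge1/4$, then $\mathbb P(A)\ge\frac18e^{-\mu-\sqrt8\sigma}$.*

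*Proof.* By Chebyshev's inequality, the part of $A$ on which $\log(d\mathbb Q/d\mathbb P)\le\mu+\sqrt8\sigma$ has $\mathbb Q$-probability at least $1/8$. ∎

**Part (a).** Let $\bar V=V(0,K_2)$ and $H(t)=\log\int f^{1+t}dq$. Let $p_t$ have density $f^{1+t}e^{-H(t)}$. With $1+t=1/(1-\lambda)$, differentiation gives
$$\Lambda''(\lambda)=(1+t)^3\operatorname{Var}_{p_t}(\log f).$$

For $t\ge0$, the functions $f^t$ and $f$ are positively correlated under $q$, so $\mathbb E_{p_t}(1/f)\le1$. Lemma 1 gives $\operatorname{Var}_{p_t}(\log f)\le\bar V$.

For $-1<t<0$, we have $e^{H(t)}\ge K_2^t$, so $dp_t/dq\le K_2$. Lemma 1 applied to $\log(dp_t/dq)$ gives $(1+t)^2\operatorname{Var}_{p_t}(\log f)\le\bar V$.

Integrating twice, we obtain
$$\Lambda(\lambda)-\lambda D\le\frac{\bar V\lambda^2}{2(1-\lambda)}\quad(0\le\lambda<1),\qquad\Lambda(\lambda)-\lambda D\le\frac{\bar V\lambda^2}2\quad(\lambda\le0).$$
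The choices $\lambda=\epsilon/(\bar V+\epsilon)$ and $\lambda=-\epsilon/\bar V$ prove the bound on $E(p,\epsilon)$.

Finally, (6) gives $b/a=(b-\theta)/(1-\theta)\le K_2/(1-\theta)$. Hence
$$\sqrt{\theta(1-\theta)}\log\frac ba\le\frac12\log K_2+\sqrt{1-\theta}\,\log\frac1{1-\theta}\le\frac12\log K_2+\frac2e .$$
Since $2/e<3/4$, the bound on $\bar V$ follows.

**Part (b).** Write $V=V(K_1,K_2)$. On $\mathcal P$, the function $\log f$ is uniformly bounded. So $\Lambda(\lambda)\le\lambda D+V\lambda^2/2+C|\lambda|^3$ for $|\lambda|\le1/2$. Taking $\lambda=\pm\epsilon/V$ gives $E(p,\epsilon)\ge\epsilon^2/(2V)-C\epsilon^3$. By Theorem 1(a), it remains to bound the exponent of an arbitrary estimator from above.

Let $(a,b)$ attain (3), let $\theta$ be given by (6), and fix a set $S$ with $q(S)=\theta/b$. Let $p^z$ give mass $z$ to $S$, with constant density on $S$ and on its complement. Then $p^z\in\mathcal P$ for $q(S)\le z\le\theta$. The derivative of $D(p^z\|q)$ at $z=\theta$ is $\log(b/a)$.

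We can therefore choose $h=(1+o(1))\epsilon/\log(b/a)$ such that $D(p^\theta\|q)-D(p^{\theta-2h}\|q)>2\epsilon$. The divergence of $p^{\theta-h}$ from each of $p^\theta$ and $p^{\theta-2h}$ is
$$(1+o(1))\frac{h^2}{2\theta(1-\theta)}=(1+o(1))\frac{\epsilon^2}{2V}.$$
The error events for $p^\theta$ and $p^{\theta-2h}$ cover the sample space. One of them has probability at least $1/2$ under $p^{\theta-h}$ for infinitely many $n$. Lemma 2, with $\sigma=O(\sqrt n)$, bounds the corresponding exponent by $(1+o(1))\epsilon^2/(2V)$. ∎

## C Proof of achievability in Theorems 3 and 4

We prove the following bound for the estimator (4).

**Lemma 3.** *There is a constant $C_0$, independent of $\delta$, such that if $\epsilon\le c_\delta$ and $u\ge C_\delta$, then for every $p\in\mathcal P_s$,*
$$\mathbb P_p\{|D_n^\circ-D|>(1+C_0\delta)\epsilon\}\le2\exp\Big(-\frac{(1-8\delta)n\epsilon^2}{2V_s}\Big)+4\exp\Big(-\frac{c_\delta\,n\epsilon^2}{n_\epsilon/n+\sqrt\epsilon+u^{-2s}}\Big).$$

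*Proof.* We have $(n\epsilon)^2\ge un_\epsilon$. For small $\epsilon$ and large $u$, it follows that $m$ is well defined and
$$m^{-4s}\le C_\delta'u^{-2s}\epsilon\le\delta\epsilon,\qquad k\le C_\delta'n_\epsilon,\qquad\max\{m,\sqrt k\}\le\nu. \tag{7}$$

We analyze the estimator with an unlimited supply of observations. Then $N_1,N_2,N_3$ are independent Poisson processes of intensity $\nu f$, independent of $\hat f$. This changes the output with probability at most $\mathbb P\{\mathrm{Poisson}(3\nu)>6\nu\}\le e^{-\delta n}$.

Let $f_j$ be the function obtained by averaging $f$ over $j$-cells. All sums over $j$ run over powers of two.

**Step 1: the coarse term.** With $Z=\int\hat f\log(\hat f/f_m)$,
$$\int\hat f\log\hat f-\int f_m\log f_m=Z+\frac1{n_0}\sum_{i\le n_0}\big(\log f_m(Y_i)-\mathbb E\log f_m(Y_i)\big). \tag{8}$$
The summands are uniformly bounded and have variance at most $V_s+Cm^{-s}$. By Bernstein's inequality and (7), for small $\epsilon$ their average exceeds $\epsilon$ in absolute value with probability at most the first term in the lemma.

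Agrawal [21] proved that the divergence $Z$ of the empirical law of $n_0$ samples on $m$ letters from the true law satisfies $\mathbb Ee^{\tau n_0Z}\le(1-\tau)^{-(m-1)}$ for $0\le\tau<1$. Taking $\tau=1/2$ gives
$$\mathbb P\{Z>\delta\epsilon\}\le2^me^{-\delta n\epsilon/4}\le e^{-\delta n\epsilon/8}. \tag{9}$$
Clipping moves $\hat f$ toward $f_m$, so
$$\|\bar f-f_m\|_2^2\le4K_2\big\|\hat f^{1/2}-f_m^{1/2}\big\|_2^2\le4K_2Z. \tag{10}$$
In Steps 2–4 we condition on the first $n_0$ observations.

**Step 2: the mean of the correction.** On the halves $I^-$ and $I^+$ of a $j$-cell $I$, the function $f_{2j}$ equals $f_j(I)+d_I$ and $f_j(I)-d_I$, where $|d_I|\le Lj^{-s}$. For $\phi(y)=y\log y$ and $y\pm d\in[K_1,K_2]$,
$$\tfrac12\big(\phi(y+d)+\phi(y-d)\big)-\phi(y)=\frac{d^2}{2y}+O(d^4).$$
Summing over all levels $j\ge m$ gives
$$D-\int f_m\log f_m=\sum_{m\le j<k}\frac1j\sum_I\frac{d_I^2}{2f_j(I)}+O(m^{-4s}+k^{-2s}). \tag{11}$$

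Each factor $(j/\nu)(N_i(I^-)-N_i(I^+))$ of $U_I$ has mean $d_I$ and variance at most $K_2j/\nu$. Hence
$$\mathbb EU_I=d_I^2,\qquad\operatorname{Var}U_I\le C\big(j^2/\nu^2+j^{1-2s}/\nu\big). \tag{12}$$
With $R=R(I)$ and $y=f_{\rho(j)}(R)$,
$$\mathbb EW_R=\frac1{2y}-\frac{(y-\bar f(R))^2}{2y\bar f(R)^2}.$$
We have $|y-f_j(I)|\le L\rho(j)^{-s}\mathbf 1\{\rho(j)<j\}$ and $|y-f_m(R)|\le Lm^{-s}$. Therefore $\frac1m\sum_J\mathbb EX_J$ differs from the double sum in (11) by at most
$$C\sum_{m\le j<k}j^{-2s}\Big(\rho(j)^{-s}\mathbf 1\{\rho(j)<j\}+m^{-2s}+\|\bar f-f_m\|_2^2\Big).$$

If $\rho(j)<j$, then $j>\nu\sqrt{k/j}\ge k/\sqrt j$. In that case $j>k^{2/3}$ and $\rho(j)\ge k/(2\sqrt j)$. The first term thus contributes at most
$$Ck^{-s}\sum_{j>k^{2/3}}j^{-3s/2}\le Ck^{-2s}.$$
Together with (7), (10) and (11), this gives
$$\Big|D-\int f_m\log f_m-\frac1m\sum_J\mathbb EX_J\Big|\le C(\delta\epsilon+Z). \tag{13}$$

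**Step 3: second moments.** Fix $J$ and $j$, and write $\rho=\rho(j)$. The level-$j$ part of $X_J$ is
$$S_j=\frac m\rho\sum_{\rho\text{-cells }R\subset J}W_RA_R,\qquad A_R=\frac\rho j\sum_{j\text{-cells }I\subset R}U_I .$$
The summands are independent, and $W_R$ is independent of $A_R$. By (12) and the definition of $W_R$,
$$|\mathbb EA_R|\le Cj^{-2s},\qquad\operatorname{Var}A_R\le C\rho\Big(\frac j{\nu^2}+\frac{j^{-2s}}\nu\Big),$$
$$|\mathbb EW_R|\le C,\qquad\operatorname{Var}W_R\le\frac{C\rho}\nu .$$
For independent $W$ and $A$, we have $\operatorname{Var}(WA)=\mathbb EW^2\operatorname{Var}A+(\mathbb EA)^2\operatorname{Var}W$. Since $\rho\le j\le k$ and $\rho j\le\nu\sqrt{kj}$,
$$\operatorname{Var}S_j\le Cm\Big(1+\frac\rho\nu\Big)\Big(\frac j{\nu^2}+\frac{j^{-2s}}\nu\Big)\le Cm\Big(\frac{\sqrt{kj}}{\nu^2}+\frac{j^{-2s}}\nu\Big).$$
Adding the standard deviations over $j$ gives two geometric series. Hence $\operatorname{Var}X_J\le Cm(k/\nu^2+m^{-2s}/\nu)$. Also $|\mathbb EX_J|\le Cm^{-2s}$. We fix $C_1$ large enough that these bounds give $\mathbb EX_J^2\le v$.

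**Step 4: clipping.** Clipping at $B=v/(\delta\epsilon)$ changes each mean by at most $v/B=\delta\epsilon$. The $m$ clipped variables are independent and have variance at most $v$. By Bernstein's inequality, their average differs from its mean by more than $\delta\epsilon$ with probability at most $2\exp(-m\delta^2\epsilon^2/(4v))$. By (7) and $n/m\le2/(\delta^2\epsilon)$,
$$\frac{nv}m\le C_\delta''\Big(\frac{n_\epsilon}n+\sqrt\epsilon+u^{-2s}\Big).$$

Outside the exceptional events above, (8), (9) and (13) bound the total error by $(1+C_0\delta)\epsilon$. The probabilities $e^{-\delta n}$ and $e^{-\delta n\epsilon/8}$ are absorbed into the second term of the lemma. ∎

Now apply Lemma 3 with $\epsilon/(1+C_0\delta)$ in place of $\epsilon$. This changes $u$ and $n_\epsilon$ by bounded factors.

For Theorem 3, take $\delta=1/12$. Then $e_n(\epsilon)\le6e^{-cu}$ for $u\ge C$. For smaller $u$, the upper bound holds after enlarging the prefactor.

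For Theorem 4, suppose that $n/n_{\epsilon_n}\to\infty$. Then $u\to\infty$, the denominator in the second term tends to $0$, and that term is negligible. Thus
$$\liminf_{n\to\infty}\frac{-\log e_n(\epsilon_n)}{n\epsilon_n^2}\ge\frac{1-8\delta}{2V_s(1+C_0\delta)^2}.$$
Letting $\delta\to0$ gives $1/(2V_s)$. ∎

## D Proof of the converse in Theorems 3 and 4

One construction gives all the lower bounds. It changes the divergence partly by a smooth perturbation and partly by a fine random one.

**The base density.** Call $f_0\in\mathcal P_s$ *regular* if it is nonconstant and Lipschitz, has Hölder constant less than $L$, and takes values in $(K_1,K_2)$. Regular densities are dense in $\mathcal P_s$ in the uniform norm. To see this, extend a density evenly and with period $2$, convolve it with a narrow even kernel, and shrink it slightly toward $1$. In particular, $V_0=\operatorname{Var}_{f_0}(\log f_0)>0$ can be made arbitrarily close to $V_s$.

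Fix a regular $f_0$, write $D(g)=\int g\log g$, and let $h=f_0(\log f_0-D(f_0))/V_0$. Then $h$ is Lipschitz and
$$\int h=0,\qquad\int h\log f_0=1,\qquad\int h^2/f_0=1/V_0 .$$
For $0\le\beta\le2$, set $g_\pm=f_0\pm\beta\epsilon h$. For small $\epsilon$ these densities lie in $\mathcal P_s$, and $D(g_\pm)=D(f_0)\pm\beta\epsilon+O(\epsilon^2)$. In this appendix, $O(\cdot)$ terms and the meaning of "small" may depend on the fixed choices, including $f_0$.

**The fine perturbation.** Fix $0\le\eta\le3$. If $\eta>0$, assume that $s<1$ and that $n\le An_\epsilon$ for a fixed $A$. Put
$$a=\sqrt{4K_2\eta\epsilon},\qquad k=\lfloor c_1n_\epsilon\rfloor,$$
where $c_1$ is small enough that $2\pi ak^s\le L/2$ for all $\eta\le3$. For $\sigma\in\{-1,1\}^k$, let $b_\sigma(x)=\sigma_ia\sin(2\pi kx)$ on the $i$-th interval of length $1/k$. Set $g_\sigma=g_++b_\sigma$.

For small $\epsilon$, every $g_\sigma$ lies in $\mathcal P_s$. Indeed, $b_\sigma$ has Hölder constant at most $L/2$. Below a fixed distance, the Lipschitz function $g_+$ contributes at most $(L/2)|x-y|^s$. Above that distance, the slack in the Hölder constant of $f_0$ absorbs both perturbations, which tend to $0$ uniformly. The bounds $K_1\le g_\sigma\le K_2$ hold for the same reason.

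The function $b_\sigma$ has mean zero on each interval, $\log g_+$ is Lipschitz, and $(y\log y)''\ge1/K_2$. Hence
$$D(g_\sigma)\ge D(g_+)-O(a/k)+\frac{a^2}{4K_2}=D(g_+)+\eta\epsilon-o(\epsilon).$$
If $2\beta+\eta>2$, then for small $\epsilon$,
$$D(g_\sigma)-D(g_-)>2\epsilon\qquad\text{for all }\sigma. \tag{14}$$

**Likelihood ratios.** Draw a Poisson$(n)$ number $N$ of observations. Let $\mathbb Q$, $\mathbb P_\pm$ and $\mathbb P_\sigma$ be the laws under $f_0$, $g_\pm$ and $g_\sigma$. Let $\bar{\mathbb P}$ be the uniform mixture of the $\mathbb P_\sigma$.

Under $\mathbb Q$, the variable $\log(d\mathbb Q/d\mathbb P_\pm)$ has mean
$$n\int f_0\log\frac{f_0}{g_\pm}=(1+O(\epsilon))\frac{\beta^2n\epsilon^2}{2V_0}$$
and variance $n\int f_0\log^2(f_0/g_\pm)=O(\beta^2n\epsilon^2)$.

Next, $d\bar{\mathbb P}/d\mathbb P_+=\prod_{i=1}^kG_i$, where
$$G_i=\frac12\Big[\prod(1+\xi(Y))+\prod(1-\xi(Y))\Big],\qquad\xi(x)=\frac{a\sin(2\pi kx)}{g_+(x)}.$$
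The products run over the $M_i$ observations in the $i$-th interval. Under $\mathbb Q$, the $G_i$ are independent. Also $\mathbb EG_i=\cosh(n\int\xi f_0)\ge1$, with the integral taken over that interval.

For small $\epsilon$ we have $|\xi|\le a/K_1\le1/2$. The odd terms in the expansion of $G_i$ cancel, so
$$|G_i-1|\le(a/K_1)^2\,2^{M_i}\mathbf 1\{M_i\ge2\},\qquad G_i\ge2^{-M_i}.$$
Both $x-1-\log x$ and $\log^2x$ are at most $(x-1)^2/\min\{1,x\}^2$. The variable $M_i$ is Poisson with mean at most $K_2n/k\le C_A$. Therefore
$$\max\{\mathbb E(-\log G_i),\ \mathbb E\log^2G_i\}\le(a/K_1)^4\,\mathbb E\big[16^{M_i}\mathbf 1\{M_i\ge2\}\big]\le C_Aa^4(n/k)^2 .$$

Summing over $i$, both $\log(d\mathbb Q/d\mathbb P_-)$ and $\log(d\mathbb Q/d\bar{\mathbb P})$ have mean at most $w$ and variance $O(w)$ under $\mathbb Q$, where
$$w=(1+O(\epsilon))\frac{\beta^2n\epsilon^2}{2V_0}+C_A\eta^2\frac{n^2\epsilon^2}{n_\epsilon}.$$
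The constant $C_A$ does not depend on $f_0$, $\beta$ or $\eta$.

**Reduction to testing.** When $N\ge n$, apply a given estimator to the first $n$ observations. Consider the events
$$\{N\ge n,\ \tilde D_n>D(g_-)+\epsilon\},\qquad\{N\ge n,\ \tilde D_n\le D(g_-)+\epsilon\}.$$
The first implies an error under $g_-$. By (14), the second implies an error under every $g_\sigma$. Since $\mathbb Q\{N\ge n\}\ge1/2$, one of the events has $\mathbb Q$-probability at least $1/4$.

Given $N\ge n$, the first $n$ observations are an ordinary i.i.d. sample. Lemma 2, applied to $\mathbb P_-$ or $\bar{\mathbb P}$, therefore gives in the original model
$$\max_{g\in\{g_-\}\cup\{g_\sigma\}}\mathbb P_g\{|\tilde D_n-D(g)|>\epsilon\}\ge\frac18\exp\big(-w-O(\sqrt w)\big). \tag{15}$$

**Theorem 3.** Fix one regular $f_0$. Taking $\beta=2$ and $\eta=0$ gives $e_n(\epsilon)\ge ce^{-Cn\epsilon^2}$ for all $n$. This suffices when $n\ge n_\epsilon$. It also suffices when $s=1$ and $n<n_\epsilon$, because then $n\epsilon^2\le1$.

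If $s<1$ and $n<n_\epsilon$, take $\beta=0$, $\eta=3$ and $A=1$. Then (15) gives $e_n(\epsilon)\ge ce^{-Cn^2\epsilon^2/n_\epsilon}$.

**Theorem 4.** Take $\eta=0$ and $\beta>1$. By (15), the upper limit in the theorem is at most $\beta^2/(2V_0)$. Let $\beta\downarrow1$ and $V_0\to V_s$. With Appendix C, this proves the first assertion and the sufficiency of the condition.

If the condition fails, then $n\le An_{\epsilon_n}$ along a subsequence, for some $A$. Since $n\epsilon_n^2\to\infty$, this forces $s<1/4$. Take $\eta>0$ and $\beta=1-\eta/3$, so that $2\beta+\eta>2$. Apply (15) and then let $V_0\to V_s$. Along the subsequence,
$$\limsup\frac{-\log e_n(\epsilon_n)}{n\epsilon_n^2}\le\frac{(1-\eta/3)^2}{2V_s}+AC_A\eta^2 .$$
For small $\eta$, the right side is strictly less than $1/(2V_s)$. This proves necessity.

**Remark 3.** Let $s<1/4$, and suppose that the error is $\mathcal O_p(n^{-1/2})$ at every $p\in\mathcal P_s$. Then the sets
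$$F_M=\big\{p\in\mathcal P_s:\ \mathbb P_p\{|\tilde D_n-D(p\|q)|>M/\sqrt n\}\le1/10\ \text{for all }n\big\},\qquad M=1,2,\dots,$$
cover $\mathcal P_s$. They are closed in the uniform norm by Fatou's lemma, and $\mathcal P_s$ is complete. By Baire's theorem, some $F_M$ contains a relative neighborhood of a regular $f_0$.

Take $\beta=0$, $\eta=3$ and $\epsilon=M/\sqrt n$. Then $n/n_\epsilon\to0$ and $w\to0$. For large $n$, all the densities in (15) lie in $F_M$. The right side of (15) tends to $1/8>1/10$, a contradiction. ∎
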